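\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand*{\trans}{^{\top}}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\bbR}{\mathbb{R}}
\newcommand*{\nev}{n_{\mathrm{ev}}}
\newcommand*{\nex}{n_{\mathrm{ex}}}
\newcommand*{\A}{\bm{A}}
\newcommand*{\mB}{\bm{B}}
\newcommand*{\mD}{\bm{D}}
\newcommand*{\mF}{\bm{F}}
\newcommand*{\mH}{\bm{H}}
\newcommand*{\I}{\bm{I}}
\newcommand*{\mP}{\bm{P}}
\newcommand*{\mQ}{\bm{Q}}
\newcommand*{\mS}{\bm{S}}
\newcommand*{\X}{\bm{X}}
\newcommand*{\XS}{\X_{\mS}}
\newcommand*{\PiS}{\bm{\Pi}_{\mS}}
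\newcommand*{\Apsk}{\widetilde{\A}_{\mathrm{p}}}
\newcommand*{\cV}{\mathcal{V}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\PX}{\mP_{\cX}}
\newcommand*{\x}{\bm{x}}
\newcommand*{\zero}{\bm{0}}

\title{A Short Convergence Proof for Real-Arithmetic Sketched Eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this work, we give a short proof of the local convergence theory of Liu and Liu
for sketched subspace iteration~(sSI) and sketched TraceMIN~(sTraceMIN).
Their main theorem bounds the distance between the target eigenspace and the subspace
selected by the real Schur form of the sketched Rayleigh--Ritz~(sRR) procedure.
Its original proof rests on a perturbation theorem of Karow and Kressner.
We show that one elementary inequality for an explicit quadratic form yields
both the splitting of the Schur form and the distance bound,
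with no appeal to the perturbation theory of invariant subspaces.
The residual estimate used in this argument also shows that the correction equation
of sTraceMIN is uniquely solvable.
No hypothesis is added, and the resulting bound is slightly sharper.
\end{abstract}

\medskip
\textbf{Keywords:} symmetric eigenvalue problem, sketched Rayleigh--Ritz procedure,
real Schur decomposition, Lyapunov inequality

\section{Introduction}
\label{sec:introduction}

In this work, we study the convergence of sketched methods for the eigenvalue problem
\begin{equation*}
\A\bm{V}=\bm{V}\bm{\Lambda},
\end{equation*}
in which the \(\nev\) smallest eigenpairs of a symmetric positive definite~(SPD) matrix
\(\A\in\bbR^{m\times m}\) are sought.
Subspace iteration~(SI) and TraceMIN~\cite{SW} approximate them from a search subspace
of dimension \(\nex>\nev\).
The variants sSI and sTraceMIN of Liu and Liu~\cite{LL} orthonormalize only a sketch
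of the search basis and extract approximations by the sRR procedure of
Nakatsukasa and Tropp~\cite{NT}.
Sketching destroys the symmetry of the projected matrix,
so the approximate eigenspace is read off from an ordered real Schur decomposition.

Liu and Liu prove local convergence assuming only that the sketch embeds
the eigenspace of the \(\nex\) smallest eigenvalues.
They first show that sketching does not change the search subspaces~\cite[Theorems~4 and~7]{LL}.
The main step is then~\cite[Theorem~9]{LL}: within an explicit radius,
the Schur form splits after \(\nev\) columns, and the leading Schur vectors
span a subspace close to the target.

The proof of that theorem starts from a residual estimate and continues in four stages.
The search subspace is made invariant by a nonsymmetric perturbation of \(\A\).
A theorem of Karow and Kressner~\cite[Theorem~3.1]{KK} supplies a spectral subspace
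of the perturbed matrix and a first distance bound.
A second bound is derived from a Riccati equation and an estimate for a Sylvester operator.
Finally, a block triangularization and an eigenvalue bound on the complement of
the search subspace identify this spectral subspace with the one selected by sRR.

We know of no other proof.
Related extraction bounds appear in the analysis of sketched Jacobi--Davidson
methods~\cite{GPS,FGLL}.
In particular, \cite[Lemma~3]{FGLL} has a short proof, but it takes as hypotheses
the splitting of the Schur form, a uniform separation condition,
and an embedding of the search subspace together with its image under \(\A\).
Zhou and Tisseur~\cite{ZT} study individual Ritz values under Gaussian sketching.

Our contribution is to replace all four stages by one inequality.
The vectors that make an angle less than \(\theta\) with the target eigenspace
are those on which a certain quadratic form is negative.
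We show that this form increases along the flow of the shifted sRR operator.
It is therefore negative on the decaying solutions and positive on the growing ones.
These two signs determine the number of selected eigenvalues,
and the first of them is the distance bound.

The tools have a long history.
Reading off eigenvalue counts from an indefinite Lyapunov function is the idea behind
the inertia theorem of Taussky~\cite{Taussky} and Ostrowski and Schneider~\cite{OS},
and behind the cone criteria of hyperbolic dynamics.
Indefinite forms have been used to bound the rotation of spectral subspaces
in~\cite{MS,GKMV,AMT}, and our bound has the shape of the
Davis--Kahan \(\sin2\theta\) theorem~\cite{DK}.
The residual estimate for \(\A\) is due to~\cite{LL}.
We reprove it in a form that also applies to \(\A^{-1}\),
which removes the separate perturbation argument for sTraceMIN in~\cite[Theorem~6]{LL}.

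Section~\ref{sec:preliminaries} fixes the notation and assumptions,
and Section~\ref{sec:methods} recalls the methods.
All proofs are in Section~\ref{sec:convergence},
and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

Vector norms are Euclidean and matrix norms are spectral.
For subspaces \(\mathcal{U}\) and \(\mathcal{W}\) of equal dimension,
with orthogonal projectors \(\mP_{\mathcal{U}}\) and \(\mP_{\mathcal{W}}\),
\begin{equation*}
\dist(\mathcal{U},\mathcal{W})
=\norm{\mP_{\mathcal{U}}-\mP_{\mathcal{W}}}
=\max_{\x\in\mathcal{U},\ \norm{\x}=1}\norm{(\I-\mP_{\mathcal{W}})\x}.
\end{equation*}
Let \(0<\lambda_1\le\dots\le\lambda_m\) be the eigenvalues of \(\A\).
As in~\cite{LL}, we assume \(1\le\nev<\nex<m\),
\(\lambda_{\nev}<\lambda_{\nev+1}\), and \(\lambda_{\nex}<\lambda_{\nex+1}\).
Put
\begin{equation*}
\delta=\lambda_{\nev+1}-\lambda_{\nev},\qquad
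\mu=\frac{\lambda_{\nev}+\lambda_{\nev+1}}{2},\qquad
\omega=\lambda_m-\lambda_1.
\end{equation*}
The first \(\nev\) eigenvectors span the target subspace \(\cV\),
and the first \(\nex\) span \(\cV_1\).
The letter \(\cX\) denotes a search subspace of dimension \(\nex\).
The orthogonal projectors onto \(\cV\), \(\cV_1\), and \(\cX\)
are \(\mP\), \(\mP_1\), and \(\PX\).

\subsection{Randomized Sketching and Basis Whitening}

Fix a real sketching matrix \(\mS\) with \(m\) columns and a distortion \(0<\varepsilon<1\).
Write \(\alpha=\sqrt{1-\varepsilon}\), \(\beta=\sqrt{1+\varepsilon}\), and \(L=\norm{\mS}\).
Our standing assumption is the local embedding property
\begin{equation}\label{eq:embedding}
\alpha\norm{\bm{v}}\le\norm{\mS\bm{v}}\le\beta\norm{\bm{v}},
\qquad \bm{v}\in\cV_1.
\end{equation}
It implies \(\alpha\le L\).

If \(\mS\) is injective on \(\cX\), whitening turns any basis \(\X\) of \(\cX\)
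into \(\XS=\X\bm{G}^{-1}\), where \(\bm{G}\) is the triangular QR factor of \(\mS\X\).
Then \(\mS\XS\) has orthonormal columns, and we call \(\XS\) sketch-orthonormal.
For any sketch-orthonormal basis of \(\cX\), define
\begin{equation*}
\mQ=\XS(\mS\XS)\trans\mS,\qquad \PiS=\I-\mQ.
\end{equation*}
The matrix \(\mQ\) is a projector onto \(\cX\).
Like~\cite{LL}, we use the standard identity \(\norm{\I-\mQ}=\norm{\mQ}\),
valid for every projector other than \(\zero\) and \(\I\)~\cite{Szyld}.%
\footnote{Only \(\norm{\PiS\bm{r}}\le\norm{\mQ}\) for unit vectors \(\bm{r}\perp\cX\) is needed.
Put \(\bm{w}=\mQ\bm{r}\). The case \(\bm{w}=\zero\) is clear, and otherwise
\(\bm{y}=\bm{w}+\norm{\bm{w}}^2\bm{r}\) satisfies
\(\norm{\mQ\bm{y}}^2/\norm{\bm{y}}^2=1+\norm{\bm{w}}^2=\norm{\PiS\bm{r}}^2\).}

\section{Sketched Subspace Iteration and TraceMIN}
\label{sec:methods}

The sRR procedure computes a real Schur decomposition
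\begin{equation}\label{eq:schur}
\Apsk=(\mS\XS)\trans(\mS\A\XS)=\bm{Z}\bm{T}\bm{Z}\trans,
\end{equation}
where the real parts of the eigenvalues are nondecreasing along the block diagonal of \(\bm{T}\).
If \(\bm{T}(\nev+1,\nev)=0\), we say that the Schur form \emph{splits},
and the \emph{selected subspace} \(\cX_{\mathrm{ev}}\) is spanned by
the first \(\nev\) columns of \(\XS\bm{Z}\).
Since \(\mQ\A\XS=\XS\Apsk\), the matrix \(\Apsk\) represents the operator \(\mQ\A\) on \(\cX\).

Both SI and sSI update the search basis by applying \(\A^{-1}\).
In sTraceMIN the new basis is \(\XS-\bm{\Delta}\), where
\begin{equation}\label{eq:correction}
\PiS\A\PiS\bm{\Delta}=\PiS\A\XS,\qquad \PiS\bm{\Delta}=\bm{\Delta}.
\end{equation}
Because \(\PiS\XS=\zero\), the right-hand side is also the projected residual.
Classical TraceMIN is the case \(\mS=\I\), for which \(\mQ=\PX\).
Each update is followed by orthonormalization or whitening and by extraction,
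which change the basis but not its span.
We adopt the model of~\cite[Section~5]{LL}:
exact arithmetic, exact linear solves, and no locking.

\section{Convergence Analysis}
\label{sec:convergence}

The argument has three parts.
\begin{enumerate}
\item Section~\ref{subsec:residual} bounds the sketched residual (Lemma~\ref{lem:residual}).
\item Section~\ref{subsec:equivalence} applies this bound to \(\A^{-1}\)
and identifies the search subspaces (Theorem~\ref{thm:equivalence}).
\item Section~\ref{subsec:closeness} applies it to \(\A\)
and proves the main result (Theorem~\ref{thm:main}).
The proof is independent of the second part.
\end{enumerate}
For \(0\le\gamma<\alpha/L\), we write
\begin{equation*}
\rho=\frac{L\gamma}{\alpha-L\gamma}.
\end{equation*}
Since \(\alpha\le L\), we have \(\gamma<1\) and \(\gamma\le\rho\).

\subsection{A Residual Bound under the Local Embedding Assumption}
\label{subsec:residual}

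\begin{lemma}[Sketched residual of a nearby subspace]\label{lem:residual}
Suppose that \(\dist(\cX,\cV_1)\le\gamma<\alpha/L\).
Then \(\mS\) is injective on \(\cX\), and for \(\mF\in\{\A,\A^{-1}\}\),
\begin{equation*}
\norm{\PiS\mF\x}\le\rho\,\bigl(\lambda_{\max}(\mF)-\lambda_{\min}(\mF)\bigr)\norm{\x},
\qquad \x\in\cX.
\end{equation*}
\end{lemma}

\begin{proof}
Let \(\mD=\PX-\mP_1\), so that \(\norm{\mD}\le\gamma<1\).
The map \(\bm{v}\mapsto\x=\PX\bm{v}=\bm{v}+\mD\bm{v}\) from \(\cV_1\) to \(\cX\)
is injective, hence onto, and
\begin{equation*}
\norm{\mS\x}\ge(\alpha-L\gamma)\norm{\bm{v}}\ge(\alpha-L\gamma)\norm{\x}.
\end{equation*}
Thus \(\mS\) is injective on \(\cX\).
As \(\norm{\mS\mQ}\le L\), it also follows that
\(\norm{\PiS}=\norm{\mQ}\le L/(\alpha-L\gamma)\).

Adding a multiple of \(\I\) to \(\mF\) changes neither side of the claim,
so we may assume \(2\norm{\mF}=\lambda_{\max}(\mF)-\lambda_{\min}(\mF)\).
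Since \(\mF\) commutes with \(\mP_1\), the vector
\begin{equation*}
\bm{r}=(\I-\PX)\mF\x=(\mF\mD-\mD\mF)\x
\end{equation*}
has norm at most \(2\gamma\norm{\mF}\norm{\x}\).
The claim follows from \(\PiS\mF\x=\PiS\bm{r}\).
\end{proof}

\subsection{Local Equivalence of the Search Subspaces}
\label{subsec:equivalence}

The following theorem contains~\cite[Theorems~4, 6, and~7]{LL}.
The reduction of the correction equation to inverse iteration
follows~\cite[Lemma~5]{LL}; the simplification is in the proof of solvability.

\begin{theorem}[Local equivalence]\label{thm:equivalence}
Let the initial search subspace satisfy \(\dist(\cX^{[0]},\cV_1)\le\gamma<\alpha/L\).
Then every step of SI and sSI is well-defined,
and both have the search subspaces \(\cX^{[k]}=\A^{-k}\cX^{[0]}\).
The same holds for TraceMIN and sTraceMIN,
with all correction equations uniquely solvable, provided that
\begin{equation}\label{eq:solvable}
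\rho<\kappa(1-\gamma^2),\qquad\text{where }\kappa=\lambda_1/\lambda_{\nex}.
\end{equation}
Both \(\gamma<\alpha/L\) and~\eqref{eq:solvable} follow from the hypothesis
of~\cite[Theorems~6 and~7]{LL}, namely
\begin{equation}\label{eq:quadratic}
(L^2+\kappa\alpha^2)\gamma^2+2\beta L\gamma<\kappa\alpha^2.
\end{equation}
\end{theorem}

\begin{proof}
Applying \(\A^{-1}\) multiplies the ratio \(\norm{(\I-\mP_1)\x}/\norm{\mP_1\x}\)
by at most \(\lambda_{\nex}/\lambda_{\nex+1}\).
Hence \(\gamma_k=\dist(\A^{-k}\cX^{[0]},\cV_1)\) satisfies
\begin{equation}\label{eq:rate}
\frac{\gamma_k}{\sqrt{1-\gamma_k^2}}
\le\Bigl(\frac{\lambda_{\nex}}{\lambda_{\nex+1}}\Bigr)^{k}\frac{\gamma}{\sqrt{1-\gamma^2}}.
\end{equation}
In particular \(\gamma_k\le\gamma\), so Lemma~\ref{lem:residual} applies to each
of these subspaces and whitening never fails.
This settles SI and sSI.

Let \(\cX\) be one of these subspaces.
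In terms of \(\bm{Y}=\XS-\bm{\Delta}\), equation~\eqref{eq:correction} reads
\(\PiS\A\bm{Y}=\zero\) and \(\mQ\bm{Y}=\XS\).
Equivalently, \(\bm{Y}=\A^{-1}\bm{W}\), where the columns of \(\bm{W}\) lie in \(\cX\)
and \(\mQ\A^{-1}\bm{W}=\XS\).
For a unit vector \(\x\in\cX\), we have \(\norm{\mP_1\x}^2\ge1-\gamma^2\),
so Lemma~\ref{lem:residual} and~\eqref{eq:solvable} give
\begin{equation*}
\x\trans\mQ\A^{-1}\x
=\x\trans\A^{-1}\x-\x\trans\PiS\A^{-1}\x
\ge\frac{1-\gamma^2}{\lambda_{\nex}}-\frac{\rho}{\lambda_1}>0.
\end{equation*}
Thus \(\mQ\A^{-1}\) is invertible on \(\cX\).
There is a unique \(\bm{W}\), it is a basis of \(\cX\), and \(\Span\{\bm{Y}\}=\A^{-1}\cX\).
For classical TraceMIN, use \(\x\trans\PX\A^{-1}\x=\x\trans\A^{-1}\x>0\) instead.
Induction on \(k\) settles both methods.

Lastly, \eqref{eq:quadratic} and \(\beta\ge\alpha\) imply
\(2L\gamma/\alpha<\kappa(1-\gamma^2)\le1\).
Then \(L\gamma<\alpha/2\) and \(\rho\le2L\gamma/\alpha\), which gives~\eqref{eq:solvable}.
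\end{proof}

\subsection{Local Closeness of the Selected and Target Subspaces}
\label{subsec:closeness}

We come to the main result.
Its hypothesis and the last bound in~\eqref{eq:bound} are exactly those
of~\cite[Theorem~9]{LL}.

\begin{theorem}[Local gap for real Schur sRR]\label{thm:main}
Suppose that
\begin{equation}\label{eq:radius}
\dist(\cX,\cV_1)\le\gamma<\frac{\alpha\delta}{L(\delta+2\omega)}.
\end{equation}
Then \(\eta=\omega\rho\) is less than \(\delta/2\),
the Schur form~\eqref{eq:schur} splits, and,
with \(\theta_*=\frac12\arcsin(2\eta/\delta)\),
\begin{equation}\label{eq:bound}
\dist(\cX_{\mathrm{ev}},\cV)
\le\sin\theta_*
\le\frac{\eta}{\delta-\eta}
\le\min\biggl\{
\frac{2L\omega\gamma}{\delta(\alpha-L\gamma)},\
\frac{L\omega\gamma}{\alpha\delta-L(\delta+2\omega)\gamma}
\biggr\}.
\end{equation}
\end{theorem}

\begin{proof}
The inequality \(\eta<\delta/2\) is a rearrangement of the bound on \(\gamma\).
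Fix \(\theta\in(\theta_*,\pi/4)\) and put \(s=\sin\theta\) and \(c=\cos\theta\).
Then \(\gamma\le\rho\le\eta/\delta<sc<s\).
Let \(\mB\) be the operator \(\mQ\A-\mu\I\) on \(\cX\), and define
\begin{equation*}
\mH=c^2(\I-\mP)-s^2\mP,\qquad
h(\x)=\x\trans\mH\x=\norm{(\I-\mP)\x}^2-s^2\norm{\x}^2.
\end{equation*}

\emph{The inequality.}
In an eigenbasis of \(\A\), the matrices \(\mH\) and \(\A-\mu\I\) are diagonal
with matching signs, and the diagonal entries of the latter have modulus at least \(\delta/2\).
Hence, in the positive semidefinite order,
\begin{equation*}
\mH(\A-\mu\I)\succeq\frac{\delta}{2}\bigl(c^2(\I-\mP)+s^2\mP\bigr)
=\frac{\delta}{2}\bigl(\mH^2+s^2c^2\I\bigr).
\end{equation*}
By the arithmetic--geometric mean inequality,
\(\x\trans\mH(\A-\mu\I)\x\ge\delta sc\norm{\mH\x}\norm{\x}\).
Since \(\mB\x=(\A-\mu\I)\x-\PiS\A\x\), Lemma~\ref{lem:residual} yields
\begin{equation}\label{eq:lyapunov}
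\x\trans\mH\mB\x\ge(\delta sc-\eta)\norm{\mH\x}\norm{\x}>0,
\qquad \zero\ne\x\in\cX.
\end{equation}

\emph{The signs.}
No eigenvalue of \(\mB\) has real part zero.
Otherwise \(\mB\bm{u}=-\xi\bm{v}\) and \(\mB\bm{v}=\xi\bm{u}\)
for some real \(\xi\) and some \(\bm{u},\bm{v}\in\cX\), not both zero,
and \(\bm{u}\trans\mH\mB\bm{u}+\bm{v}\trans\mH\mB\bm{v}=0\) contradicts~\eqref{eq:lyapunov}.
So \(\cX=\cX_-\oplus\cX_+\), where \(\cX_-\) and \(\cX_+\) are the real spectral subspaces
of \(\mB\) for the open left and right half-planes.
For nonzero \(\x\in\cX\), the function \(t\mapsto h(e^{t\mB}\x)\)
has positive derivative by~\eqref{eq:lyapunov}.
It tends to zero as \(t\to+\infty\) if \(\x\in\cX_-\), and as \(t\to-\infty\) if \(\x\in\cX_+\).
Therefore
\begin{equation}\label{eq:signs}
h<0\ \text{ on }\cX_-\setminus\{\zero\},\qquad
h>0\ \text{ on }\cX_+\setminus\{\zero\}.
\end{equation}

\emph{The count.}
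Let \(\x\in\cX\).
If \(\mP\x=\zero\), then \(h(\x)\ge0\).
If \((\mP_1-\mP)\x=\zero\), then \(h(\x)\le(\gamma^2-s^2)\norm{\x}^2\le0\).
By~\eqref{eq:signs}, \(\mP\) is injective on \(\cX_-\) and \(\mP_1-\mP\) is injective on \(\cX_+\).
Thus \(\dim\cX_-\le\nev\) and \(\dim\cX_+\le\nex-\nev\),
with equality because the dimensions add up to \(\nex\).
Exactly \(\nev\) eigenvalues of \(\Apsk\) therefore have real part less than \(\mu\).
The two eigenvalues of a \(2\times2\) Schur block share their real part,
so the Schur form splits and \(\cX_{\mathrm{ev}}=\cX_-\).

\emph{The bound.}
The first half of~\eqref{eq:signs} now says that \(\dist(\cX_{\mathrm{ev}},\cV)<\sin\theta\).
Letting \(\theta\downarrow\theta_*\) proves the first inequality in~\eqref{eq:bound}.
At \(\theta=\theta_*\) we have \(sc=\eta/\delta\) and \(1-sc\le1-s^2\le c\),
whence \(s\le sc/(1-sc)=\eta/(\delta-\eta)\).
Finally, the two entries of the minimum are \(\eta/(\delta/2)\) and \(\eta/(\delta-2\eta)\),
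and both denominators are at most \(\delta-\eta\).
\end{proof}

\begin{remark}[On the choice of the form]
For \(\theta=\pi/4\), the matrix \(\mH\) is half the involution \(\I-2\mP\),
the kind of multiplier used in~\cite{MS,GKMV}.
That choice gives the count, but only the bound \(1/\sqrt2\) on the distance.
Narrowing the cone \(\{h<0\}\) makes the same argument quantitative.
The mean inequality that permits this is the one in the usual proof of the Kantorovich inequality.
The resulting value \(\tan\theta_*=2\eta/(\delta+\sqrt{\delta^2-4\eta^2})\)
has the form familiar from Riccati equation estimates,
and we claim no novelty for it as a perturbation bound.
\end{remark}

\begin{corollary}[Local convergence]\label{cor:convergence}
Let \(\dist(\cX^{[0]},\cV_1)\le\gamma<\alpha/L\), and for sTraceMIN
assume also~\eqref{eq:solvable} or~\eqref{eq:quadratic}.
Then, in both sSI and sTraceMIN, the Schur form splits for all sufficiently large \(k\), and
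\begin{equation*}
\dist\bigl(\cX_{\mathrm{ev}}^{[k]},\cV\bigr)
=\mathcal{O}\bigl((\lambda_{\nex}/\lambda_{\nex+1})^k\bigr).
\end{equation*}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:equivalence} and~\eqref{eq:rate}, \(\gamma_k\) tends to zero at this rate.
For large \(k\), Theorem~\ref{thm:main} applies with \(\gamma=\gamma_k\)
and bounds the distance by \(\mathcal{O}(\gamma_k)\).
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

In this work, we have derived the local convergence theorems of~\cite{LL}
from one residual bound and two positivity statements.
Positivity of \(\x\trans\mQ\A^{-1}\x\) on the search subspace makes
the sTraceMIN correction well-defined.
Positivity of \(\x\trans\mH(\mQ\A-\mu\I)\x\) splits the Schur form
and places the selected subspace near the target.
The second argument uses only that \(\mQ\) projects onto \(\cX\) with a small residual,
so it applies to other oblique projection methods once such a residual bound is known.

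\end{document}
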